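# Failure of $H^1$ stress regularity up to the boundary in Prandtl–Reuss and Hencky perfect plasticity

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 74C05, 35B65, 49N60, 47J40.

*Key words and phrases.* Perfect plasticity, Prandtl–Reuss plasticity, Hencky plasticity, boundary regularity.

**Abstract.** In perfect plasticity with the von Mises criterion and regular data, the stress has locally square integrable derivatives. We show that this property does not extend to a boundary on which the displacement is prescribed. For a homogeneous isotropic material on any bounded $C^\infty$-domain in $\mathbb R^N$, $N\ge2$, we construct a linear boundary displacement and a safe $C^\infty$ volume force for which the Prandtl–Reuss stress, starting from zero, leaves $H^1$ in finite time. The analogous result holds for the time-incremental (Hencky) problem. In a planar annulus the singularity forms without forces, under analytic proportional loading. In a three-dimensional periodic layer, with data that are affine in space and Lipschitz in time, the loss is larger: for given $q>3/2$ and $\vartheta>8/9$, the Prandtl–Reuss stress may belong to neither $W^{1,q}$ nor $H^\vartheta$.

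## 1. Introduction

The weak theory of Prandtl–Reuss plasticity provides a unique stress and a displacement of bounded deformation [17, 9]. The displacement may jump, but the stress is more regular. For the von Mises criterion and regular data it belongs to $H^1_{\rm loc}$. For the static Hencky model this goes back to Seregin (see [13]), and for the evolution it is due to Bensoussan and Frehse [5] and Demyanov [10]. Other yield criteria are treated in [3, 4].

Much less is known at the boundary. Seregin [21] discussed global $H^1$-regularity and showed that his interior method can break down on a non-convex body. Tangential derivatives have been estimated in special geometries [12, 8]. Knees [18] obtained global differentiability of every order below $1/2$ for the Hencky model, and Bulíček and Frehse [7] proved BMO bounds up to the boundary. To our knowledge it has remained undecided whether smooth data on a smooth domain give a stress in $H^1(\Omega)$.

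The question matters for algorithms. Hintermüller and Rösel [15] solve the incremental stress problem by a semismooth Newton method after adding a vanishing multiple of the squared $H^1$-norm of the stress. Their regularized stresses can stay bounded in the space where the iteration is posed only if the exact stress lies in that space.

We answer the question in the negative. Throughout, the material is homogeneous and isotropic, it obeys the von Mises criterion, the displacement is prescribed on the whole boundary, and the safe-load condition holds.

- On **every** bounded $C^\infty$-domain in $\mathbb R^N$, $N\geq 2$, there are $C^\infty$ data for which the stress is not in $H^1(\Omega)$. This holds for the Hencky problem and for the evolution from the stress-free state (Theorem 3.4). In particular, convexity of the domain does not help.
- In a planar annulus no force is needed. Under proportional expansion and sufficiently strong twisting, the stress becomes an explicit singular field in finite time and stays equal to it (Theorem 4.1). There is also a static example with zero boundary data and an analytic force, which is the setting of [15] (Proposition 4.2).
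- These stresses still lie in $W^{1,q}$ for all $q<2$. For the three-dimensional evolution even that fails. In a periodic layer, with data affine in space and Lipschitz in time, there is in general no $W^{1,q}$-regularity for $q>3/2$ and no $H^\vartheta$-regularity for $\vartheta>8/9$ (Theorem 5.2).

The basic mechanism comes from rigid plasticity. If the shear traction reaches the yield limit at a wall and decreases linearly away from it, then the other deviatoric components are confined to a ball whose radius is of the order of the square root of the distance. This behavior appears in the classical fields of Prandtl [20] and Nádai [19], and in the analysis of maximum friction surfaces by Alexandrov and Richmond [1]. We show that the elasto-plastic problem produces it from smooth safe data in any geometry. We also show that the memory of the material can amplify it. That step uses the bicycle equation [11] and the nesting of osculating circles [14].

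The paper is organized as follows. Section 2 recalls the stress problems. Section 3 contains the construction on a general domain, Section 4 treats the annulus, and Section 5 treats the layer. Section 6 draws consequences for approximation schemes.

## 2. Prandtl–Reuss plasticity and the stress problem

### 2.1. Setting

Let $\Omega\subset\mathbb R^N$ be a bounded $C^\infty$-domain. Let $Q$ be the space of square integrable symmetric matrix fields, with scalar product $(\cdot,\cdot)$. We write $|\cdot|$ for the Frobenius norm, $a\odot b=\frac12(a\otimes b+b\otimes a)$, and $\varepsilon(v)$ for the symmetric gradient. A stress is split as $\sigma=\operatorname{dev}\sigma+\sigma_{\rm m}I$. The elasticity tensor is
$$\mathbb Ce=2G\operatorname{dev}e+\kappa(\operatorname{tr}e)I,$$
with arbitrary fixed $G,\kappa>0$. We normalize the yield stress in shear to one and put
$$S_{\rm ad}(f):=\{\sigma\in Q:\ -\operatorname{Div}\sigma=f,\ |\operatorname{dev}\sigma|\le\sqrt2\ \text{a.e.}\}.$$
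The boundary displacement is the trace of a given field $w$.

**Problem 2.1 (Prandtl–Reuss).** Find $\sigma\in AC([0,T];Q)$ with $\sigma(0)=0$ and $\sigma(t)\in S_{\rm ad}(f(t))$ such that, for a.e. $t$,
$$(\mathbb C^{-1}\dot\sigma-\varepsilon(\dot w),\tilde\sigma-\sigma)\ge0\qquad\forall\,\tilde\sigma\in S_{\rm ad}(f(t)).$$

**Problem 2.2 (Hencky).** Find $\sigma\in S_{\rm ad}(f)$ such that
$$(\mathbb C^{-1}\sigma-\varepsilon(w),\tilde\sigma-\sigma)\ge0\qquad\forall\,\tilde\sigma\in S_{\rm ad}(f).$$

Problem 2.2 is the first implicit Euler step for Problem 2.1. For $w=0$ it is the first step of problem (D) in [15]. Each problem has at most one solution, as one sees by testing two solutions with each other.

**Assumption 2.3 (Safe-load condition).** There are $\rho>0$ and a field $\hat\sigma$, Lipschitz in time with values in $L^\infty$, such that $-\operatorname{Div}\hat\sigma=f$ and $|\operatorname{dev}\hat\sigma|\le\sqrt2-\rho$. For Problem 2.2 the time variable is omitted.

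Under this assumption the solution of Problem 2.1 is the stress of every quasi-static evolution in the energetic sense that starts from the zero state [9, Theorem 6.1].

### 2.2. A verification lemma

**Lemma 2.4.** *Let $\sigma\in S_{\rm ad}(f)$, $e\in Q$ and $w\in H^1(\Omega)^N$. Let $0\le\lambda\in L^1(\Omega)$ vanish where $|\operatorname{dev}\sigma|<\sqrt2$. Suppose that $v\in W^{1,q}(\Omega)^N$ for some $q\in(1,2]$ and*
$$\varepsilon(v)=e+\lambda\operatorname{dev}\sigma\ \text{ in }\Omega,\qquad v=w\ \text{ on }\partial\Omega .$$
*Then $(e-\varepsilon(w),\tilde\sigma-\sigma)\ge0$ for all $\tilde\sigma\in S_{\rm ad}(f)$.*

*Proof.* The field $\tilde\sigma-\sigma$ is divergence free and has a bounded deviator. The gradient of its trace therefore lies in $W^{-1,q'}$. On a bounded Lipschitz domain, a distribution with this property lies in $L^{q'}$ [2]. Hence $\int_\Omega\varepsilon(v-w):(\tilde\sigma-\sigma)=0$, and
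$$(e-\varepsilon(w),\tilde\sigma-\sigma)=\int_\Omega\lambda\,(2-\operatorname{dev}\sigma:\operatorname{dev}\tilde\sigma)\ge0.\qquad\square$$

## 3. Singular stresses on an arbitrary smooth domain

We treat both problems together. In the static case $D$ is the identity, $v$ is the displacement, and there is no time variable. In the evolution case $D=\partial_t$, $v$ is the velocity, and $T=2$. The flow rule reads
$$\varepsilon(v)=\mathbb C^{-1}D\sigma+\lambda\operatorname{dev}\sigma .$$
We first solve the system to infinite order at a boundary patch. We then make the flow rule exact and absorb the remaining smooth error into the force.

### 3.1. Geometry

Fix $x_0\in\partial\Omega$ and choose axes so that the inner normal at $x_0$ is $e_N$. Put
$$E_0:=\tfrac2G\Big(2e_1\odot e_N+\tfrac1{10}(e_1\otimes e_1-e_N\otimes e_N)\Big),\qquad v_0(x):=E_0x .$$
Let $\mathcal K$ be the open convex cone of nonzero trace-free symmetric matrices that make an angle less than $\pi/6$ with $E_0$.

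Near $x_0$ we use coordinates $(\xi,d)\in\omega\times[0,d_0)$, where $\xi\in\omega\subset\partial\Omega$ is the nearest boundary point and $d$ is the distance to $\partial\Omega$. Define
$$n:=\nabla d,\quad P:=I-n\otimes n,\quad m:=\frac{Pe_1}{|Pe_1|},\quad \sigma_0:=2m\odot n,\quad X_0:=PE_0P .$$
These fields do not depend on $d$. We take the chart so small that $\sigma_0\in\mathcal K$ and $X_0\neq0$ on its closure. We have
$$\varepsilon(v)=\partial_dv\odot n+\varepsilon'(v),\qquad \operatorname{Div}\sigma=\partial_d(\sigma n)+\operatorname{Div}'\sigma,$$
where $\varepsilon'$ and $\operatorname{Div}'$ contain only $\xi$-derivatives and have smooth coefficients. Every symmetric matrix $Y$ satisfies
$$Y=PYP+\mathfrak a(Y)\odot n,\qquad \mathfrak a(Y):=2Yn-(n\cdot Yn)n. \tag{3.1}$$
For $X=PXP$ we write $\hat X:=X-(\operatorname{tr}X)\,n\otimes n$.

Let $\theta(z)=e^{-1/z}$ for $z>0$ and $\theta(z)=0$ otherwise. Choose $r_0>0$ so that $\Gamma_*:=\{\xi\in\partial\Omega:|\xi-x_0|\le r_0\}$ is contained in $\omega$. Set
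$$h:=\begin{cases}\theta(|\xi-x_0|^2-r_0^2)&\text{in the static case},\\ \theta(|\xi-x_0|^2-r_0^2)+\theta(T-t)&\text{in the evolution case},\end{cases}\qquad \varrho:=\sqrt{d+h}.$$
The set $Z:=\{\varrho=0\}$ is $\Gamma_*$ in the static case and $\{T\}\times\Gamma_*$ in the evolution case. Let $\partial^\beta$ denote derivatives in $(t,\xi)$. Then
$$|\partial^\beta h|\le C_{\beta,\eta}\,h^{1-\eta}\qquad\text{for all }\eta\in(0,1). \tag{3.2}$$

### 3.2. Weighted function classes

For $\gamma\in\mathbb R$, let $\mathcal A^\gamma$ consist of the functions $F$ that are smooth on $\{0<\varrho<\varrho_1\}$ for some $\varrho_1>0$ and satisfy there
$$|\partial_d^j\partial^\beta F|\le C_{j,\beta,\eta}\,\varrho^{\gamma-2j-\eta}\qquad\text{for all }j,\ \beta\text{ and }\eta>0 .$$
Functions that agree near $Z$ are identified. Put $\mathcal A^\infty:=\bigcap_\gamma\mathcal A^\gamma$. We write $\mathcal IF$ for the integral of $F$ in the normal variable from $0$ to $d$.

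**Lemma 3.1.**

1. *Smooth functions belong to $\mathcal A^0$, and $\varrho^\gamma\in\mathcal A^\gamma$. Orders add under multiplication. Derivatives in $(t,\xi)$ preserve the order, and $\partial_d$ lowers it by two.*
2. *$\mathcal I$ maps $\mathcal A^\gamma$ into $\mathcal A^{\gamma+2}$ if $\gamma>-2$.*
3. *Let $\Psi(x,z)$ be smooth near $z=0$. If $F,\tilde F\in\mathcal A^1$ and $F-\tilde F\in\mathcal A^\gamma$, then $\Psi(\cdot,F)-\Psi(\cdot,\tilde F)\in\mathcal A^\gamma$.*
4. *Elements of $\mathcal A^\infty$ are smooth up to $Z$.*
5. *If $F_j\in\mathcal A^j$ for $j\ge1$, there is $F$ with $F-\sum_{i<j}F_i\in\mathcal A^j$ for all $j$.*

*Proof.* Assertion 1 follows from (3.2) and the product rule.

For assertion 2, the bound $\varrho\ge\sqrt d$ justifies differentiation under the integral, and $\mathcal I\varrho^{\gamma-\eta}\le C\varrho^{\gamma+2-\eta}$ for small $\eta$.

For assertion 3, the difference equals $\int_0^1\partial_z\Psi(\cdot,\tilde F+y(F-\tilde F))\,dy\,(F-\tilde F)$. The integral lies in $\mathcal A^0$ by the chain rule.

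Assertion 4 holds because all derivatives tend to zero at $Z$.

Assertion 5 is Borel summation, as in [16, Proposition 18.1.3]. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The functions $\chi(\varrho/\delta)$ satisfy the estimates of $\mathcal A^0$ uniformly in $\delta$. Hence $\chi(\varrho/\delta)F_j\to0$ in each seminorm of $\mathcal A^{j-1}$ as $\delta\to0$. The series $\sum_j\chi(\varrho/\delta_j)F_j$ thus has the required property if $\delta_j\to0$ fast enough. $\square$

### 3.3. A solution to infinite order

**Lemma 3.2.** *There exist $\sigma^a\in\sigma_0+\mathcal A^1$, $v^a\in v_0+\mathcal A^1$ and $\lambda\in|\hat X_0|/(2\varrho)+\mathcal A^0$ with the following properties. The deviator $S^a:=\operatorname{dev}\sigma^a$ has norm $\sqrt2$, we have $v^a=v_0$ for $d=0$, and*
$$\operatorname{Div}\sigma^a-\operatorname{Div}\sigma_0+m\in\mathcal A^\infty,\qquad \varepsilon(v^a)-\mathbb C^{-1}D\sigma^a-\lambda S^a\in\mathcal A^\infty, \tag{3.3}$$
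$$S^a\in\sigma_0+2\varrho\,\hat X_0/|\hat X_0|+\mathcal A^2,\qquad \partial_d(v^a-v_0)\in2\lambda m+\mathcal A^0. \tag{3.4}$$

*Proof.* Given $(\sigma,v)\in(\sigma_0,v_0)+\mathcal A^1$, put
$$b:=(1-\varrho^2)m-\mathcal I\operatorname{Div}'(\sigma-\sigma_0),\qquad Y:=\varepsilon'(v)-\mathbb C^{-1}D\sigma,\qquad X:=PYP .$$
Since $P(\mathbb C^{-1}\sigma_0)P=0$, we have $X\in X_0+\mathcal A^1$ in both cases. Also $b\in(1-\varrho^2)m+\mathcal A^3$, so that
$$\varrho^{-2}(2-2|Pb|^2)\in4+\mathcal A^1 .$$
Near $Z$ we may therefore define
$$\lambda:=\frac{|\hat X|}{\sqrt{2-2|Pb|^2}},\qquad S:=2(Pb)\odot n+\frac{\hat X}{\lambda},$$
$$\sigma^+:=S+\Big(b\cdot n+\frac{\operatorname{tr}X}{\lambda}\Big)I,\qquad v^+:=v_0+\mathcal I\big[\mathfrak a(\lambda S-Y)-\partial_dv_0\big].$$
By Lemma 3.1, $\varrho\lambda\in|\hat X_0|/2+\mathcal A^1$, and $\Phi(\sigma,v):=(\sigma^+,v^+)$ again lies in $(\sigma_0,v_0)+\mathcal A^1$. The definitions give
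$$\operatorname{tr}S=0,\qquad |S|^2=2,\qquad \sigma^+n=b,\qquad P(\lambda S-Y)P=0.$$
Using (3.1) and $\partial_d\varrho^2=1$, we obtain
$$\partial_d(\sigma^+n)=-m-\operatorname{Div}'(\sigma-\sigma_0),\qquad \partial_dv^+\odot n=\lambda S-Y. \tag{3.5}$$

The map $\Phi$ gains one order on differences. Indeed, let $(\sigma,v)$ change by an element of $\mathcal A^\gamma$, $\gamma\ge1$. Then $b$ changes by $\mathcal A^{\gamma+2}$ and $Y$ by $\mathcal A^\gamma$. Hence $\varrho\lambda$ and its reciprocal change by $\mathcal A^\gamma$. It follows that $S$ and $\sigma^+$ change by $\mathcal A^{\gamma+1}$. Finally, $\lambda S$ changes by $\mathcal A^{\gamma-1}$, and so $v^+$ changes by $\mathcal A^{\gamma+1}$.

Consequently $\Phi^{j}(\sigma_0,v_0)-\Phi^{j-1}(\sigma_0,v_0)\in\mathcal A^j$ for $j\geq1$. Lemma 3.1(5) gives a pair $(\sigma,v)$ that differs from $\Phi^{j-1}(\sigma_0,v_0)$ by $\mathcal A^j$ for every $j$. Thus $\Phi(\sigma,v)-(\sigma,v)\in\mathcal A^\infty$.

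Take $(\sigma^a,v^a):=\Phi(\sigma,v)$ and the associated $\lambda$. Then (3.3) follows from (3.5), and (3.4) follows from the formulas for $S$ and $v^+$. $\square$

### 3.4. The exact solution

**Lemma 3.3.** *There is a field $v$ on $\overline\Omega$, respectively on $[0,T]\times\overline\Omega$, with the following properties.*

1. *It is smooth outside $Z$, equals $v^a$ near $Z$, and satisfies $|\nabla v|\le C\operatorname{dist}(\cdot,\partial\Omega)^{-1/2}$.*
2. *It equals $v_0$ on $\partial\Omega$ and outside the chart. In the evolution case it also equals $v_0$ for $t\le3/2$.*
3. *Outside $Z$, the field $E:=\operatorname{dev}\varepsilon(v)$ takes values in $\mathcal K$ and satisfies $|E|\ge|E_0|/2$.*

*Proof.* Let $\zeta\in C_c^\infty([0,d_0))$ equal $1$ on $[0,d_0/2]$. With $\chi$ as in Lemma 3.1 and small $\delta>0$, put
$$v:=v_0+\zeta(d)J,\qquad J:=\mathcal I\big[\chi(\varrho/\delta)\,\partial_d(v^a-v_0)\big].$$
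Then $v=v^a$ where $\varrho\le\delta$, and $J=0$ where $h\ge4\delta^2$. The integrand and its $\xi$-derivatives are $O(\varrho^{-3/2})$ uniformly in $\delta$, and they vanish for $\varrho\ge2\delta$. Hence $|J|+|\partial_\xi J|\le C\delta^{1/2}$. Together with (3.4), this gives assertions 1 and 2, and also
$$\varepsilon(v)=\big(E_0+O(\delta^{1/2})\big)+\chi(\varrho/\delta)\big(\lambda\sigma_0+O(\varrho^{-1/2})\big).$$
Since $\lambda\ge c/\varrho$, the deviators of both brackets lie in $\mathcal K$ when $\delta$ is small and $\varrho\le 2\delta$. The first does so everywhere. Thus $E\in\mathcal K$ and $E:E_0\ge|E_0|^2/2$. $\square$

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^\infty$-domain, let $x_0\in\partial\Omega$, and let $E_0$ be as above.*

1. *There is a force $f\in C^\infty(\overline\Omega)^N$ satisfying Assumption 2.3 such that the solution of Problem 2.2 with $w(x)=E_0x$ is not in $H^1(\Omega)$.*
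2. *There is a force $f\in C^\infty([0,2]\times\overline\Omega)^N$ satisfying Assumption 2.3, with $f(t)=0$ for $t\le1$, such that the solution of Problem 2.1 with $w(t,x)=tE_0x$ satisfies*
$$\sigma(t)\in C^\infty(\overline\Omega)\ \text{ for }t<2,\qquad \sigma(2)\notin H^1(\Omega).$$

*In both cases $f$ can be chosen to vanish outside any given neighborhood of $x_0$.*

*Proof.* Let $v$ and $E$ be given by Lemma 3.3. In each case we construct a field $\sigma$ that satisfies the flow rule exactly and for which $\sigma-\sigma^a$ is smooth up to $Z$.

*Step 1 (static case).* Define
$$\sigma:=\sqrt2\,E/|E|+\kappa(\operatorname{div}v)I.$$
The flow rule holds with the multiplier $|E|/\sqrt2-1/(2G)$, which is positive because $|E_0|>2\sqrt2/G$. By (3.3), near $Z$ we have
$$E\in\big(\lambda+\tfrac1{2G}\big)S^a+\mathcal A^\infty,\qquad\kappa\operatorname{div}v\in\sigma^a_{\rm m}+\mathcal A^\infty.$$
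Hence $\sigma-\sigma^a\in\mathcal A^\infty$.

*Step 2 (evolution case: definition).* For $t\le1$ take the homogeneous solution
$$\sigma=2G\min\{t,t_1\}E_0,\qquad t_1:=\sqrt2/(2G|E_0|)<1 .$$
For $t\ge1$ continue $\sigma=S+\sigma_{\rm m}I$ at each point by the ordinary differential equations
$$\dot S=2G\big(E-\tfrac12(E:S)S\big),\qquad \dot\sigma_{\rm m}=\kappa\operatorname{div}v. \tag{3.6}$$
They preserve $|S|^2=2$. If $S\in\partial\mathcal K$, then $\dot S:E_0>0$, because
$$E:E_0>|E||E_0|\cos\tfrac\pi6\ge\tfrac12(E:S)(S:E_0).$$
Thus $S$ stays in $\mathcal K$, and $E:S>0$. The flow rule therefore holds with the multiplier $\frac12E:S$. For $t>t_1$ the field $\sigma$ is smooth outside $Z$.

*Step 3 (evolution case: comparison with $\sigma^a$).* Choose $t_2\in(1,T)$ and a compact neighborhood $U$ of $\Gamma_*$ in $\overline\Omega$ such that $v=v^a$ on $[t_2,T]\times U$. By (3.3), $\partial_t(\sigma_{\rm m}-\sigma^a_{\rm m})\in\mathcal A^\infty$. Both mean stresses are smooth on $U$ at time $t_2$, so their difference is smooth up to $Z$.

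For the deviators, (3.3) gives $\dot S^a\in2G(E-\lambda S^a)+\mathcal A^\infty$. Hence
$$E=\lambda S^a+O(1),\qquad E:S^a\in2\lambda+\mathcal A^\infty.$$
The difference $W:=S-S^a$ therefore satisfies
$$\dot W=-G\big[(E:S^a)W+(E:W)(S^a+W)\big]+F,\qquad F\in\mathcal A^\infty. \tag{3.7}$$

We use the following observation. Let $V$ be smooth outside $Z$. Suppose that, for small $\varrho$ and every $\gamma>0$,
$$V:\dot V\le-c\varrho^{-1}|V|^2+C_\gamma\varrho^\gamma|V|. \tag{3.8}$$
Then $V=O(\varrho^\gamma)$ for every $\gamma$. Indeed, $|\dot\varrho|\le C\varrho^{1/2}$, so
$$\partial_t(\varrho^{-\gamma}|V|)\le(-c\varrho^{-1}+C\gamma\varrho^{-1/2})\varrho^{-\gamma}|V|+C_\gamma\le C_\gamma$$
on a set $\{\varrho\le\varrho_\gamma\}$. We may take $\varrho_\gamma^2<\theta(T-t_2)$. Each time line that meets this set then enters it through the compact set $\{\varrho=\varrho_\gamma\}$, on which $V$ is bounded. This proves the observation.

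Since $|S|=|S^a|$, we have $W:S=|W|^2/2$. Thus (3.7) yields
$$W:\dot W=-\tfrac G2\,E:(S+S^a)\,|W|^2+F:W.$$
So $W$ satisfies (3.8).

Now let $V$ be a spatial derivative of $W$, and assume that all spatial derivatives of lower order are $O(\varrho^\gamma)$ for every $\gamma$. The derivatives of $E$ and $S^a$ grow at most like powers of $1/\varrho$. Differentiating (3.7) therefore gives, for every $\gamma$,
$$\dot V=-G\big[(E:S^a)V+(E:V)S+(E:W)V\big]+O(\varrho^\gamma).$$
The scalar product of the bracket with $V$ is $2\lambda|V|^2+\lambda(S^a:V)^2+O(1)|V|^2$. Hence (3.8) holds again. By induction, all spatial derivatives of $W$ are $O(\varrho^\gamma)$ for every $\gamma$. Time derivatives are then estimated from (3.7). Thus $W\in\mathcal A^\infty$.

*Step 4 (conclusion).* In both cases put $f:=-\operatorname{Div}\sigma$. This force is smooth outside $Z$. It is smooth up to $Z$ by (3.3), because $\sigma-\sigma^a$ is. It vanishes outside the chart and, in the evolution case, for $t\le3/2$. In that case $\dot\sigma$ is also bounded, because $\dot\sigma^a\in\mathcal A^1$.

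We have $v\in W^{1,q}$ for $q<2$ and $v=v_0$ on $\partial\Omega$. Lemma 2.4, with $e=\mathbb C^{-1}D\sigma$, shows that $\sigma$ solves the respective problem.

The deviator of $\sigma$ lies in $\overline{\mathcal K}$ and has norm at most $\sqrt2$. For small $\eta>0$, the field $\hat\sigma:=\sigma-\eta E_0$ therefore satisfies Assumption 2.3.

Finally, $\varrho=\sqrt d$ for $\xi\in\Gamma_*$ (and $t=T$). There (3.4) gives
$$\partial_d\operatorname{dev}\sigma=d^{-1/2}\,\hat X_0/|\hat X_0|+O(d^{-1/4}),$$
which is not square integrable. $\square$

## 4. Analytic data in an annulus

The force in Theorem 3.4 is built from the solution. We now show that the singularity also develops under simple prescribed loads.

Let $\Omega=\{x\in\mathbb R^2:1<|x|<2\}$. For a rotationally invariant stress put
$$s:=\tfrac12(\sigma_{rr}-\sigma_{\theta\theta}),\qquad\tau:=\sigma_{r\theta},$$
so that $\sigma_{\rm m}=\sigma_{rr}-s$. The yield condition is $s^2+\tau^2\le1$, and equilibrium reads
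$$\sigma_{rr}'+2s/r+f_r=0,\qquad (r^2\tau)'+r^2f_\theta=0. \tag{4.1}$$
For two such fields,
$$(\mathbb C^{-1}\sigma,\tilde\sigma)=2\pi\int_1^2\Big(\frac{\sigma_{\rm m}\tilde\sigma_{\rm m}}\kappa+\frac{s\tilde s+\tau\tilde\tau}G\Big)r\,dr .$$
If the data and $\sigma$ are invariant, test fields may be replaced by their averages over rotations. We abbreviate $k:=\kappa^{-1}+G^{-1}$.

### 4.1. Proportional loading without forces

Let $\beta>\alpha>0$ and
$$w_0(x):=\alpha\,x/|x|^2+\beta(|x|-1)\,x^\perp,\qquad x^\perp=(-x_2,x_1).$$
Let $\sigma_*$ be the invariant divergence-free field with $\int_\Omega\operatorname{tr}\sigma_*=0$ and
$$\tau=r^{-2},\qquad s=-\sqrt{1-r^{-4}} .$$
This is the classical fully plastic field in a ring under pressure and shear; cf. [19]. It is not in $H^1(\Omega)$.

**Theorem 4.1.** *Let $f=0$ and $\beta>\alpha>0$. There is $t_*<\infty$ such that the solution of Problem 2.1 with $w(t)=tw_0$ equals $\sigma_*$ for all $t\ge t_*$. For these $t$, the solution of Problem 2.2 with $w=tw_0$ is also $\sigma_*$.*

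*Proof. Step 1 (reduction).* Problem 2.1 is the gradient flow of a linear functional on the closed convex set $S_{\rm ad}(0)$. By [6, Theorems 3.1 and 3.2] it has a Lipschitz solution on $[0,\infty)$, and the quantity
$$(\mathbb C^{-1}\dot\sigma,\dot\sigma)=(\varepsilon(w_0),\dot\sigma)$$
is nonincreasing. Its integral over $(0,\infty)$ is finite, because $\operatorname{div}w_0=0$ and $\operatorname{dev}\sigma$ is bounded. Hence $\dot\sigma(t)\to0$ in $Q$.

By uniqueness $\sigma$ is invariant. Testing with $\sigma\pm I$ gives $\int_\Omega\sigma_{\rm m}=0$. By (4.1), such fields are parametrized by $s$ and a number $M$ through
$$\tau=M/r^2,\qquad\sigma_{\rm m}=\mathcal Ls-s,$$
where $\mathcal L$ is an integral operator with bounded kernel. The constraint is
$$|M|\le1,\qquad|s|\le R:=\sqrt{1-M^2r^{-4}} .$$
Moreover $(\varepsilon(w_0),\sigma)=2\pi\big(\beta M-2\alpha\int_1^2s\,r^{-1}dr\big)$. With $k_0:=G^{-1}\int_1^2r^{-3}dr$, the variational inequality becomes
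$$\int_1^2(k\dot s+F)(\tilde s-s)\,r\,dr+(k_0\dot M-\beta)(\tilde M-M)\ge0 \tag{4.2}$$
for all admissible $(\tilde s,\tilde M)$. Here $F-2\alpha r^{-2}$ collects the terms containing $\mathcal L$, so that
$$\|F-2\alpha r^{-2}\|_{L^\infty}\le C\|\dot s\|_{L^1}.$$
Fix $\alpha_1\in(\alpha,\beta)$. There is $t_0$ such that $\alpha/4\le F\le2\alpha_1r^{-2}$ for a.e. $t\ge t_0$. Taking $\tilde M=M$ in (4.2) gives
$$k\dot s+F=-\lambda s,\qquad\lambda\ge0,\qquad\lambda=0\text{ where }|s|<R. \tag{4.3}$$

*Step 2 (the torque saturates).* Let $t\ge t_0$ and $|M(t)|<1$. Vary $\tilde M$ around $M$ and keep $\tilde s/\tilde R=s/R$. Then (4.2) and (4.3) give
$$\beta=k_0\dot M+M\int_1^2\lambda r^{-3}dr .$$
Where $\lambda>0$, the function $s^2+M^2r^{-4}$ attains its maximum in time. So $s\dot s=-M\dot Mr^{-4}$ a.e. on this set, and there $\lambda R^2=-Fs+kM\dot Mr^{-4}$. Since $\int_1^\infty r^{-5}(1-r^{-4})^{-1/2}dr=\frac12$, it follows that
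$$\Big(k_0+kM^2\int_{\{\lambda>0\}}\frac{dr}{r^7R^2}\Big)\dot M\ge\beta-\alpha_1 .$$
The bracket is positive and at most $C\log\frac2{1-|M|}$, which is integrable over $M\in(-1,1)$. Hence every component of $\{t>t_0:|M|<1\}$ has bounded length, and $M$ is strictly increasing on it.

The set $\{M=-1\}$ is null. Indeed, $\dot M=0$ a.e. on it, and the choice $(\tilde s,\tilde M)=(s,0)$ would give $-\beta\ge0$. We conclude that $M=1$ from some time on.

*Step 3 (the profile saturates).* From that time on $R$ is constant in time. By (4.3), $k\dot s\le-\alpha/4$ wherever $s>-R$. After a further time $8k/\alpha$ we therefore have $s=-R$, that is, $\sigma=\sigma_*$.

*Step 4 (static problem).* The inequality to be verified for $\sigma_*$ is (4.2) with $(\dot s,\dot M)$ replaced by $(s,M)/t$, also in the definition of $F$. For large $t$, the function $\lambda:=(ks/t+F)/R$ is positive and
$$\int_1^2\lambda r^{-3}dr+k_0/t<\beta.$$
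Admissibility gives $-s(\tilde s-s)\ge\tau(\tilde\tau-\tau)=(\tilde M-1)r^{-4}$. The left side of (4.2) is thus at least
$$(\tilde M-1)\Big(\int_1^2\lambda r^{-3}dr+\frac{k_0}t-\beta\Big)\ge0.\qquad\square$$

### 4.2. A clamped annulus

**Proposition 4.2.** *There is $\varphi>0$ such that $f=3x^\perp/|x|^2+\varphi x$ satisfies Assumption 2.3 and the solution of Problem 2.2 with $w=0$ is not in $H^1(\Omega)$.*

*Proof.* Put $\tau:=(5r^{-2}-3)/2$ and $R:=\sqrt{1-\tau^2}$. The function $\tau$ decreases from $1$ to $-7/8$. A safe stress is given by $\hat s=0$, $\hat\tau=\tau-r^{-2}/4$ and $\hat\sigma_{\rm m}=-\varphi r^2/2$.

For $z_1>0$ let
$$z:=z_1r^{-2}-\frac{\varphi}{8\kappa}(r^2-r^{-2}).$$
Let $s$ be the projection of $2z/k$ onto $[-R,R]$, and put $\lambda:=|z-ks/2|/R$. Then $z=ks/2+\lambda s$, and $\lambda=0$ where $|s|<R$. Define
$$u_r:=r\int_1^r\Big(2z-\frac s\kappa\Big)\frac{d\rho}\rho,\qquad u_\theta:=-r\int_r^2\Big(\frac1G+2\lambda\Big)\tau\,\frac{d\rho}\rho,\qquad \sigma_{rr}:=2\kappa\Big(z+\frac{u_r}r\Big).$$
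Differentiation gives (4.1) and $\varepsilon(u)=\mathbb C^{-1}\sigma+\lambda\operatorname{dev}\sigma$.

The map $z\mapsto2z-s/\kappa$ vanishes at $0$ and has slope between $2-2/(k\kappa)>0$ and $2$. Hence there is $\varphi\in(0,Cz_1]$ with $u_r(2)=0$. For this choice $\|\lambda\|_{L^1}\le Cz_1$. Since
$$\int_1^2\tau\,\frac{dr}r=\frac{15}{16}-\frac32\log2<0,$$
we have $u_\theta(1)>0$ when $z_1$ is small.

An invariant test field has $\tilde\tau=\tau+\eta r^{-2}$ with $\eta\le0$. Integration by parts gives
$$(\mathbb C^{-1}\sigma,\tilde\sigma-\sigma)\ge\int_\Omega\varepsilon(u):(\tilde\sigma-\sigma)=-2\pi\eta\,u_\theta(1)\ge0 .$$
So $\sigma$ is the solution. Near $r=1$ we have $s=R\sim\sqrt{10(r-1)}$, and $R'$ is not square integrable. $\square$

## 5. A stronger loss in three dimensions

In three dimensions the deviatoric stress parallel to a wall can rotate. We use a loading that spirals inward. It releases the layers near the wall one after another and leaves an oscillating residual stress in them.

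### 5.1. A spiral input

Fix $a>1$ and put $r(\chi):=\chi^{-a}$. Let $z$ be the curve in the complex plane that consists of a unit segment in direction $e^{i}$, followed by the spiral
$$\frac{dz}{d\chi}=r(\chi)e^{i\chi},\qquad1\le\chi<\infty .$$
It has finite length, and we parametrize it by arc length on an interval $[1,T]$.

For $0<R\le1$ let $s_R$ be the Lipschitz solution of
$$\dot s_R=\dot z-\mu s_R,\qquad|s_R|\le R,\qquad\mu\ge0,\qquad\mu\,(R-|s_R|)=0,\qquad s_R(1)=0. \tag{5.1}$$
This is the evolution governed by the normal cone of a disc, so it has a unique solution [6]. Since $\dot s_R\perp s_R$ a.e. on $\{|s_R|=R\}$, we have $\mu\le1/R$.

**Lemma 5.1.** *The map $R\mapsto s_R(T)$ is continuous for small $R>0$. There is a decreasing sequence $(R_j)$ such that, for large $j$,*
$$0<R_j\le Cj^{-a},\qquad|s_{R_j}(T)-s_{R_{j+1}}(T)|\ge cj^{-a-2/3}.$$

*Proof. Step 1 (contact phase).* At the end of the segment $s_R=Re^{i}$. On the spiral write $s_R=-iRe^{i(\chi+\psi)}$. This solves (5.1), with $\mu=(\sin\psi)/R$, as long as $\psi>0$ and
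$$\frac{d\psi}{d\chi}=\frac{r(\chi)}R\cos\psi-1,\qquad\psi(1)=\frac\pi2. \tag{5.2}$$
Let $\chi_R$ be the first zero of $\psi$. Up to this point $\psi\le\pi/2$.

Put $\chi_0:=R^{-1/a}$ and $\ell:=(a/\chi_0)^{1/3}$. We claim that, for small $R$,
$$\chi_0+\frac1{4\ell}\le\chi_R\le2\chi_0. \tag{5.3}$$
For $\chi\ge\frac32\chi_0$ we have $\psi'\le-\frac13$, which gives the upper bound.

For the lower bound, note first that $\psi$ cannot vanish while $r>R$. By convexity of $r$,
$$r/R\ge1+\ell^3(\chi_0-\chi).$$
On $[\chi_0-2/\ell,\chi_0-1/\ell]$ it follows that $\psi'\ge\ell^2/2$ whenever $0\le\psi\le\ell/2$. Hence $\psi(\chi_0-1/\ell)\ge\ell/2$. Afterwards, whenever $0\le\psi\le\ell/2$,
$$\psi'\ge-\ell^2/8-\ell^3(\chi-\chi_0)_+ .$$
Up to $\chi_0+1/(4\ell)$ this allows a total decrease of at most $3\ell/16$ below $\ell/2$. This proves (5.3).

From (5.3) we obtain
$$R\le C\chi_R^{-a},\qquad g_R:=R-r(\chi_R)\ge c\chi_R^{-a-2/3}. \tag{5.4}$$
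In particular the zero of $\psi$ is transversal, so $\chi_R$ is continuous in $R$. It is decreasing in $R$ by comparison in (5.2), and it tends to infinity as $R\to0$.

*Step 2 (free phase).* For $\chi\ge\chi_R$ continue with $\mu=0$. Integration by parts gives
$$s_R=-ig_Re^{i\chi_R}+i\int_{\chi_R}^\chi r'(\phi)e^{i\phi}d\phi-ir(\chi)e^{i\chi}.$$
The modulus is at most $g_R+(r(\chi_R)-r(\chi))+r(\chi)=R$. So this continuation is the solution of (5.1). Let $\chi\to\infty$. A second integration by parts bounds the integral by $2|r'(\chi_R)|$. Hence $s_R(T)$ is continuous in $R$, and
$$s_R(T)=-ig_Re^{i\chi_R}+O(\chi_R^{-a-1}).$$
Choose $R_j$ with $\chi_{R_j}=j\pi$. The leading terms then alternate in sign, and (5.4) completes the proof. $\square$

### 5.2. The periodic layer

Let $\Omega=(\mathbb R/\mathbb Z)^2\times(0,1)$ and $y:=x_3$. In Problem 2.1 the stresses are now periodic in $(x_1,x_2)$, and $w$ is affine in $x$. Lemma 2.4 holds with the same proof if $v-w$ is periodic and vanishes for $y\in\{0,1\}$.

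**Theorem 5.2.** *Let $q>3/2$ and $\vartheta>8/9$. The force $f(t)=\min\{t,1\}e_1$ on the periodic layer satisfies Assumption 2.3. There are $T>1$ and a boundary displacement $w$, linear in $x$ and Lipschitz in $t$ with $w(0)=0$, such that the solution of Problem 2.1 satisfies*
$$\sigma(T)\notin W^{1,q}(\Omega)\quad\text{and}\quad\sigma(T)\notin H^\vartheta(\Omega).$$

*Proof.* A safe stress is $\min\{t,1\}(1-2y)\,e_1\odot e_3$. We may assume $q<\infty$ and $\vartheta<1$. Choose $a>1$ with
$$q>\frac{6a}{3a+1},\qquad\vartheta>\frac{6a+2}{6a+3}. \tag{5.5}$$

*Step 1 (the solution).* For a complex number $s$ let
$$\Sigma(s):=\operatorname{Re}s\,(e_1\otimes e_1-e_2\otimes e_2)+2\operatorname{Im}s\;e_1\odot e_2 .$$
Put $\tau:=\min\{t,1\}(1-y)$ and $R(y):=\sqrt{2y-y^2}$. For $t\le1$ set $s=\lambda=\dot z=0$. For $t\ge1$ set $s(t,y):=s_{R(y)}(t)$ and $\lambda:=\mu/(2G)$, with $\mu$ from (5.1). Define
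$$\sigma:=\Sigma(s)+2\tau\,e_1\odot e_3,\qquad V(t,y):=\int_0^y\Big(\frac{\dot\tau}G+2\lambda\tau\Big)dy',$$
$$v:=\frac{\Sigma(\dot z)x}{2G}+V(t,y)e_1,\qquad\dot w:=\frac{\Sigma(\dot z)x}{2G}+yV(t,1)e_1 .$$
Then $-\operatorname{Div}\sigma=f$ and $|\operatorname{dev}\sigma|^2=2(|s|^2+\tau^2)\le2$, with equality where $\lambda>0$. By (5.1),
$$\varepsilon(v)=\mathbb C^{-1}\dot\sigma+\lambda\operatorname{dev}\sigma.$$
Since $\lambda\le Cy^{-1/2}$, the function $V(t,1)$ is bounded and $v-\dot w\in W^{1,3/2}(\Omega)$. By Lemma 2.4, $\sigma$ solves Problem 2.1.

*Step 2 (the oscillation).* Let $F:=s(T,\cdot)$, and define $y_j$ by $R(y_j)=R_j$. Then $y_j\le R_j^2\le Cj^{-2a}$. For large $J$ consider the disjoint intervals
$$I_j=(y_{j+1},y_j),\qquad J\le j<2J.$$
Their total length is at most $L:=CJ^{-2a}$. By Lemma 5.1, $F$ oscillates by at least $g:=cJ^{-a-2/3}$ on each of them.

If $F\in W^{1,q}(0,1)$, Hölder's inequality gives
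$$\|F'\|_{L^q}\ge Jg\,L^{1/q-1}=c\,J^{\,a+1/3-2a/q}.$$
If $F\in H^\vartheta(0,1)$, the scaled one-dimensional Sobolev inequality and Jensen's inequality give, for the Slobodeckij seminorm,
$$|F|_{H^\vartheta}^2\ge c\sum_jg^2|I_j|^{1-2\vartheta}\ge c\,g^2J^{2\vartheta}L^{1-2\vartheta}=c\,J^{\,(4a+2)\vartheta-4a-4/3}.$$
Both exponents are positive by (5.5). Letting $J\to\infty$ gives a contradiction in each case. $\square$

## 6. Consequences and outlook

**Corollary 6.1.**

1. *For the data of Proposition 4.2, every sequence of $H^1$-fields that converges weakly in $Q$ to the stress has $H^1$-norms tending to infinity. This applies to the solutions of $(\mathrm D_{\mu,\gamma})$ in [15] along any parameter sequence for which they converge to the stress.*
2. *For every $\vartheta>8/9$ there are data as in Theorem 5.2 with the following property. No continuous piecewise polynomial fields $\sigma_j$ of fixed degree, on nested shape-regular quasi-uniform meshes of width $h_j=2^{-j}$, satisfy $\|\sigma(T)-\sigma_j\|_Q=O(h_j^\vartheta)$.*

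*Proof.* In the first case, a subsequence bounded in $H^1$ would put the limit in $H^1$.

In the second case, apply Theorem 5.2 with an exponent $\vartheta'\in(8/9,\min\{\vartheta,1\})$. If the rate held, the inverse inequality would give
$$\|\sigma_{j+1}-\sigma_j\|_{H^{\vartheta'}}\le C2^{-j(\vartheta-\vartheta')}.$$
Summation would yield $\sigma(T)\in H^{\vartheta'}$, a contradiction. $\square$

Several questions remain open. All our singularities lie on a Dirichlet boundary and rely on the shear traction reaching the yield limit there. The safe-load condition excludes this on a traction boundary, so pure traction problems are not decided here. For the Hencky problem our examples do not exclude $W^{1,q}$-regularity for all $q<2$. Theorem 5.2 is proved only for the periodic layer with Lipschitz time dependence, and we do not claim that the exponents $3/2$ and $8/9$ are optimal.
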